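\documentclass[reqno]{amsart}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\risk}{\mathsf{P}}
\newcommand{\Id}{\mathcal{I}_d}
\DeclareMathOperator{\bs}{bs}

\begin{document}

\title[Size-Independent Safety Guarantees for Stochastic Networks]{From Cyclic Small-Gain Conditions to Size-Independent Safety Guarantees for Large-Scale Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the safety guarantees that control sub-barrier certificates provide for a network of stochastic systems under the cyclic, $\max$-type, small-gain condition. Anand, Lavaei and Zamani stated a failure bound of order $(\eta+cT)/\beta$ for networks of any size, where $\eta$, $\beta$, $c$ are the initial, unsafe and noise levels of the certificates and $T$ is the horizon. That statement needs additional hypotheses. We consider independent additive noises, convex polynomial certificates, scaling functions with a growth condition, and closed loops that are sparse, polynomial or uniformly analytic. In the last two classes the topology is arbitrary. We bound the probability that a given subsystem is unsafe at a given time, uniformly in the network size. For sparse and polynomial networks with finite $q$-th noise moments, $q$ large enough, the bound is of order $(c/\beta)^q$, and the threshold on $q$ is sharp for sparse networks. For Gaussian noises it is exponentially small in a power of $\beta/c$, under a condition on the level sets in the analytic case. For Gaussian noises, quadratic certificates and linear scalings, we find the exact worst-case exponent as $c\to0$, which is that of a single scalar system. The proofs replace the number of subsystems in a union bound by the block sensitivity of the closed-loop map.
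\end{abstract}

\maketitle

\section{Introduction}
Barrier certificates bound the probability that a stochastic system enters an unsafe region without discretizing its state set \cite{Kushner,PJP,ST}. Searching for them becomes intractable in high dimensions. One therefore computes certificates for small subsystems and combines them under a condition on the interconnection. The cyclic small-gain condition \cite{DRW,Ruffer} is attractive for this purpose, since it admits nonlinear gains and does not become more demanding when a subsystem acquires more neighbors.

Anand, Lavaei and Zamani \cite[Theorem 4.4]{ALZ} state that, under this condition and a concavity requirement, the maximum of the rescaled sub-barrier certificates is a barrier certificate of a stochastic network. With \cite[Theorem 3.4]{ALZ}, this gives a failure probability of order $(\eta+cT)/\beta$ for any number $N$ of subsystems. The proof moves a maximum outside an expectation, which is not valid in general. Proposition~\ref{prop:max} shows that the conclusion can fail for Lipschitz dynamics with additive Gaussian noises. A union bound over all noise sources does not restore a size-independent guarantee, because in a large network some noise is large at every step.

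We show that a size-independent guarantee does hold for three classes of networks, and that it is of a much smaller order than the one stated in \cite{ALZ}. The classes consist of the \emph{sparse}, \emph{polynomial} and \emph{analytic} closed loops of Definition~\ref{def:classes}. The last two include fully-interconnected networks. We assume independent additive noises, convex polynomial certificates of degree at most $d$, and a growth condition on the scaling functions. Let $\gamma<1$ be the normalized gain, and let $\risk$ be the worst-case probability that a given subsystem is unsafe at a given time. The failure probability of \cite{ALZ} is at most $T\risk$. Our main results are the following, with constants independent of $N$.
\begin{itemize}
\item For sparse and polynomial networks, $\risk\le C(c/\beta)^q$ if the noises, measured through the certificates, have bounded moments of a sufficiently large order $q$ (Theorem~\ref{thm:main}(i)). For in-degree $\Delta$ the requirement is $\Delta\gamma^q<1$, and this threshold is sharp (Proposition~\ref{prop:moments}). No term $\eta/\beta$ appears.
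\item For Gaussian noises, $\risk\le C\exp(-(\beta/c)^{2/d}/C)$ in all three classes, with a condition on the level sets in the analytic case (Theorem~\ref{thm:main}(ii)). The certificates are the first-moment ones of \cite{ALZ}.
\item For Gaussian noises, quadratic certificates and linear scalings, $\risk\le e^{-(I-o(1))/c}$ as $c\to0$ in all three classes, with an explicit $I\ge(1-\gamma)(\beta-\eta)/2$. A single scalar system attains this exponent (Theorem~\ref{thm:exponent}).
\end{itemize}
These results follow from a composition theorem that requires no concavity and that also yields a barrier certificate for the network when the sub-barrier certificates are bounded (Theorem~\ref{thm:comp}). The reason behind them is that a map of bounded degree, or a uniformly analytic one, cannot react to each of many disjoint perturbations of its argument.

Sum-type small-gain conditions \cite{NSZ,Zaker} and dissipativity conditions \cite{ALZ2} compose stochastic certificates by addition and so avoid the exchange of maximum and expectation. In comparison, we keep the cyclic condition, which can hold for all $N$ while the sum-type test fails for the same certificates (cf.\ Section~\ref{sec:case}). Moreover, the bounds in those works are of first order in the levels of the certificates. Small-gain theorems for the safety of \emph{deterministic} networks are given in \cite{WLJ}, and the failure of maxima to propagate through a stochastic kernel is noted for switched systems in \cite{PC}. Exponentially small failure probabilities are obtained in \cite{CCA,LJC} for \emph{monolithic} systems, from hypotheses on the whole system. To our knowledge, no earlier result derives such bounds from the cyclic condition uniformly in $N$.

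Block sensitivity is due to Nisan \cite{Nisan}. Bounding it through Markov's polynomial inequality is the idea of Nisan and Szegedy \cite{NS}; see \cite{FHKL} for bounded real-valued functions. Lemma~\ref{lem:analytic} is an analytic counterpart of the bounds on fractional block sensitivity in \cite{KT,ABK,LZ}, with a different proof. Moment thresholds like that of Proposition~\ref{prop:moments} are known for discounted branching random walks \cite{Athreya,AHS,Zhang}, and our example adapts that mechanism.

\section{Discrete-Time Stochastic Control Systems}

\subsection{Preliminaries}
We use the following classical facts.
\begin{itemize}
\item[(F1)] Let $\phi$ be a real polynomial of degree at most $m\ge1$. If $0\le\phi\le b$ on $[0,1]$, then $|\phi'|\le m^2b$ there (Markov). If $0\le\phi\le b$ on $[-1,1]$, then $\phi(t)\le2^{m-1}b|t|^m$ for $|t|\ge1$ (Chebyshev). See \cite{Rivlin}.
\item[(F2)] If $\psi$ is holomorphic on the unit polydisc with $\operatorname{Re}\psi\ge0$, then its homogeneous Taylor parts of degree at least one have modulus at most $2\operatorname{Re}\psi(0)$ there. This is Carath\'eodory's lemma \cite{Duren} on each complex line through the origin.
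\item[(F3)] Let $Z$ be a standard Gaussian vector. A polynomial $Y$ of degree at most $d$ in $Z$ satisfies $\|Y\|_{L^q}\le(q-1)^{d/2}\|Y\|_{L^2}$ for $q\ge2$ \cite{Janson}. If $\phi$ is $L$-Lipschitz for the Euclidean norm, then $\PP\{\phi(Z)>\E\phi(Z)+t\}\le e^{-t^2/(2L^2)}$ for $t\ge0$ \cite{BLM}.
\end{itemize}

\subsection{Notations}
We write $\|\cdot\|$ for the infinity norm, $|\cdot|$ for the Euclidean norm, and $t_\pm=\max\{\pm t,0\}$. Diameters and distances refer to $\|\cdot\|$. The identity function is $\Id$, and $\mathcal K_\infty$ is the set of increasing homeomorphisms of $\R_{\ge0}$. All sets and maps are Borel.

\subsection{Interconnected Systems}
For $j\in\{1,\dots,N\}$, the subsystem $\mathfrak S_j$ has a state set $X_j\subseteq\R^{n_j}$ and evolves as
\[
x_j(k+1)=f_j\big(x_j(k),\nu_j(k),w_j(k),\varsigma_j(k)\big),
\]
where $f_j$ takes values in $X_j$ and $\nu_j$ is the external input. The output is $h_j(x_j)=[h_{j1}(x_j);\dots;h_{jN}(x_j)]$, and the internal input $w_j\in W_j$ stacks the vectors $h_{lj}(x_l)$, $l\ne j$. The noise $\varsigma_j(k)$ has law $\mu_j$ on a set $\mathcal V_j$. Throughout, \emph{the noises are independent over both $j$ and $k$}.

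Each subsystem has a nonempty initial set $X_{0_j}$ and an unsafe set $X_{u_j}$. As in \cite{ALZ}, we put $X=\prod_jX_j$, $X_0=\prod_jX_{0_j}$ and $X_u=\prod_jX_{u_j}$.

\section{Control (Sub-)barrier Certificates}
The next two definitions are those of \cite{ALZ}, with the controllers made explicit.

\begin{definition}\label{def:csbc}
A function $\B_j:X_j\to\R_{\ge0}$ is a control sub-barrier certificate (CSBC) with local controller $\nu_j(x_j)$ if $\B_j\ge\alpha_j(\|h_j\|^2)$ on $X_j$, $\B_j\le\eta_j$ on $X_{0_j}$, $\B_j\ge\beta_j$ on $X_{u_j}$, and
\[
\E\,\B_j\big(f_j(x_j,\nu_j(x_j),w_j,\varsigma_j)\big)\le\max\big\{\kappa_j(\B_j(x_j)),\rho_j(\|w_j\|^2),c_j\big\}
\]
on $X_j\times W_j$. Here $\alpha_j,\kappa_j\in\mathcal K_\infty$, $\kappa_j<\Id$, $\rho_j\in\mathcal K_\infty\cup\{0\}$, $\eta_j,c_j\ge0$ and $\beta_j>0$.
\end{definition}

\begin{definition}
A function $\B:X\to\R_{\ge0}$ is a control barrier certificate (CBC) of the closed-loop network, with constants $\hat\eta<\hat\beta$, $\hat\kappa<1$ and $\hat c$, if $\B\le\hat\eta$ on $X_0$, $\B\ge\hat\beta$ on $X_u$, and $\E[\B(x(k+1))\mid x(k)=x]\le\max\{\hat\kappa\B(x),\hat c\}$ on $X$.
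\end{definition}

From now on, every subsystem has a CSBC and uses its local controller. We write the closed loop as $x_j(k+1)=F_j(x(k),\varsigma_j(k))$ and put $F_v(x)=[F_1(x,v_1);\dots;F_N(x,v_N)]$. The law of the process started at $a$ is $\PP^a$.

\section{Compositional Construction of Guarantees and CBC}

\subsection{Small-Gain Condition}
Let $\kappa_{jj}=\kappa_j$, and let $\kappa_{jl}=\rho_j\circ\alpha_l^{-1}$ for $l\ne j$.

\begin{assumption}\label{as:gain}
There are $\varrho_j\in\mathcal K_\infty$ and $\gamma\in(0,1)$ with $\kappa_{jl}(\varrho_l(s))\le\varrho_j(\gamma s)$ for all $j,l$ and $s\ge0$. Moreover, $i$ is an index for which
\[
\beta:=\varrho_i^{-1}(\beta_i)>\eta:=\max_j\varrho_j^{-1}(\eta_j).
\]
\end{assumption}

\begin{remark}
The hypotheses of \cite[Theorem 4.4]{ALZ}, without concavity, imply Assumption~\ref{as:gain}. There, the cyclic condition provides $\varrho_j\in\mathcal K_\infty$ with $\kappa:=\max_{j,l}\varrho_j^{-1}\circ\kappa_{jl}\circ\varrho_l<\Id$ \cite[Theorem 5.5]{Ruffer}, and an index $i$ as above is assumed to exist. Take an increasing homeomorphism $\varphi:[\gamma,1]\to[\kappa(1),1]$ and extend it by $\varphi(\gamma^ms)=\kappa^m(\varphi(s))$, $m\in\mathbb Z$. The functions $\varrho_j\circ\varphi$ then satisfy Assumption~\ref{as:gain}.
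\end{remark}

Put $V_j=\varrho_j^{-1}\circ\B_j$ and $V(x)=\max_jV_j(x_j)$. Let $X_j(s)=\{V_j\le s\}$ and $X(s)=\prod_jX_j(s)$. Fix $c>0$ with $c\ge\max_j\varrho_j^{-1}(c_j)$. Since $\|w_j\|^2\le\max_{l\ne j}\alpha_l^{-1}(\B_l(x_l))$, Definition~\ref{def:csbc} gives
\begin{equation}\label{eq:drift}
\E\,\B_j(F_j(x,\varsigma_j))\le\varrho_j\big(\max\{\gamma V(x),c\}\big),\qquad x\in X.
\end{equation}
Our goal is to bound
\[
\risk:=\sup_{a\in X_0}\ \sup_{k\ge0}\ \PP^a\{x_i(k)\in X_{u_i}\}.
\]
The probability that $\mathfrak S_i$ becomes unsafe within $T$ steps is at most $T\risk$. The same bound therefore holds for reaching $X_u$, which is the event considered in \cite{ALZ}.

\subsection{Composition Theorem}
Fix $\theta\in(0,1)$ and the levels $s_m=\theta^{1-m}\beta$, $m\ge0$, so that $s_0=\theta\beta$ and $s_1=\beta$.

\begin{definition}
Functions $\xi_j:\mathcal V_j\to\R_{\ge0}$ form a \emph{noise envelope} if
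\[
V_j(F_j(x,v_j))\le\max\{\theta V(x),\xi_j(v_j)\}\quad\text{for all }j,\ x\in X,\ v_j\in\mathcal V_j.
\]
Its tail is $\tau(s)=\max_j\mu_j\{\xi_j>s\}$. A noise vector $v$ is \emph{$s$-admissible} if $\xi_j(v_j)\le s$ for all $j$.
\end{definition}

If $v$ is $s_m$-admissible, then $F_v$ maps $X(s_{m+1})$ into $X(s_m)$.

\begin{definition}
The \emph{block sensitivity} of a real function $\Phi$ on $X(s)$ is
\[
\bs(\Phi)=\sup\sum_{b=1}^{\ell}\big(\Phi(y^b)-\Phi(y)\big)_+ .
\]
The supremum is over all $\ell$ and all $y,y^1,\dots,y^\ell\in X(s)$ such that the sets $\{j:y_j^b\ne y_j\}$ are pairwise disjoint.
\end{definition}

Choose a \emph{separating function} $\chi:X_i\to\R$, that is, one with $\chi\le0$ on $X_i(s_0)$ and $\chi\ge1$ on $\{V_i\ge\beta\}$. Let $K_m$ be the supremum of the block sensitivities on $X(s_{m+1})$ of the functions
\begin{equation}\label{eq:Phi}
\Phi(y)=\chi\Big(\big(F_{v^{m-n+1}}\circ\dots\circ F_{v^m}(y)\big)_i\Big),\qquad0\le n\le m,
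\end{equation}
where each $v^l$ is $s_l$-admissible. For $n=0$ this means $\Phi(y)=\chi(y_i)$.

\begin{theorem}\label{thm:comp}
Suppose Assumption~\ref{as:gain} holds and a noise envelope satisfies $\tau(s_0)<1$. Then
\begin{equation}\label{eq:series}
\risk\le\varepsilon:=2\sum_{m\ge0}(m+1)K_m\,\tau(s_m).
\end{equation}
If, in addition, $V\le s_{k_0}$ on $X$ for some $k_0\ge1$ with $2k_0\varepsilon<1$, then
\[
\B(x)=\sum_{k=0}^{k_0-1}2^{k/k_0}\,\PP^x\{V_i(x_i(k))\ge\beta\}
\]
is a CBC with $\hat\eta=2k_0\varepsilon$, $\hat\beta=1$, $\hat\kappa=1-1/(4k_0)$ and $\hat c=8k_0\varepsilon$.
\end{theorem}

The proof of Theorem~\ref{thm:comp}, like all later proofs, is given in the Appendix. An indicator function $\chi$ always gives $K_m\le N$. In the next section we obtain envelopes from the CSBCs and remove $N$ from $K_m$.

\section{Computation of Envelopes and Sensitivities}

\subsection{Envelopes from Convex Polynomial CSBC}

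\begin{assumption}\label{as:convex}
For every $j$, we have $F_j(x,v_j)=g_j(x)+v_j$ with $\E\varsigma_j=0$. The function $\B_j$ is the restriction of a nonnegative convex polynomial on $\R^{n_j}$ of degree at most $d$, where $d\ge2$. The ratio $\varrho_j(s)/s$ is nondecreasing.
\end{assumption}

The last requirement holds, for instance, if $\varrho_j^{-1}$ is concave. The following inequality transfers information on the noise from one point of the state set to all others.

\begin{lemma}\label{lem:convex}
If $B\ge0$ is a convex polynomial on $\R^n$ of degree at most $d$, where $d\ge2$, then for all $x,z,v\in\R^n$,
\[
B(x+v)^{1/d}\le B(x)^{1/d}+3d\max\{B(z),B(z+v)\}^{1/d}.
\]
\end{lemma}

\begin{lemma}\label{lem:envelope}
Under Assumptions~\ref{as:gain} and~\ref{as:convex}, there is $x^*\in X$ with $V(x^*)\le c/\gamma$. For any such point, the normalized noises
\[
\zeta_j(v_j)=\B_j(g_j(x^*)+v_j)/\varrho_j(c)
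\]
satisfy $\E\zeta_j\le1$. For every $\theta\in(\gamma,1)$, a noise envelope is given by
\[
\xi_j=Ac\max\{1,\zeta_j\},\qquad A=\Big(\frac{4d}{1-(\gamma/\theta)^{1/d}}\Big)^d.
\]
\end{lemma}

\subsection{Sensitivities of Sparse, Polynomial and Analytic Networks}

\begin{definition}\label{def:classes}
The closed-loop network is called
\begin{itemize}
\item[(S)] \emph{sparse} if each $F_j$ depends on at most $\Delta\ge1$ of the states $x_1,\dots,x_N$;
\item[(P)] \emph{polynomial} if each $F_j(\cdot,v_j)$ is a polynomial of degree at most $D\ge1$, the CSBC $\B_i$ is a polynomial of degree at most $d$, and $t\varrho_i(s)\le\varrho_i(ts)\le t^p\varrho_i(s)$ for all $t\ge1$, $s\ge0$;
\item[(A)] \emph{analytic} if $X_j=\R^{n_j}$ with $n_j\le\bar n$, and $F_j(x,v_j)=g_j^0(x_j)+g_j^1(x)+v_j$. Here $g_j^0$ is $L$-Lipschitz for $\|\cdot\|$, and each scalar component of $g_j^1$ extends holomorphically to the tube $\{\|\operatorname{Im}z\|<r\}$ with imaginary part at most $M$ in absolute value.
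\end{itemize}
We call $\Delta$, $(D,d,p)$ and $(\bar n,L,r,M)$ the respective \emph{structural constants}.
\end{definition}

Class (S) allows discontinuous dynamics and controllers. The Kuramoto coupling $\frac1N\sum_l\sin(x_l-x_j)$ meets the requirement on $g_j^1$ in (A) with $M=\sinh(2r)$ for every $N$. Our treatment of (A) rests on the next inequality, in which the maximum stands \emph{outside} the sum.

\begin{lemma}\label{lem:analytic}
Suppose $g:\R^n\to\R$ extends holomorphically to $\{\|\operatorname{Im}z\|<r\}$ with $|\operatorname{Im}g|\le M$. Then, for all $y,y^1,\dots,y^\ell\in\R^n$,
\[
\sum_{b=1}^\ell|g(y^b)-g(y)|\le M\max_{1\le\iota\le n}\sum_{b=1}^\ell\Big(e^{\pi|y_\iota^b-y_\iota|/r}-1\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:K}
For a suitable separating function, $K_m\le\Delta^m$ in case \textup{(S)}, and
\[
K_m\le\frac{d^2}{1-\theta}\max\{D^2,\theta^{-p}\}^m
\]
in case \textup{(P)}. In case \textup{(A)}, let $R_l$ bound the diameter of $X(s_l)$, and let $\delta>0$ be at most the distance between $X_i(s_0)\ne\emptyset$ and $\{V_i\ge\beta\}$. Then
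\[
K_m\le\frac{\bar nR_{m+1}}{\delta}\prod_{l=2}^{m+1}\Gamma(R_l),\qquad
\Gamma(R)=\max\Big\{1,\ \bar nL+\frac{\pi M}{r}e^{\pi R/r}\Big\}.
\]
\end{lemma}

\section{Size-Independent Safety Guarantees}

\subsection{Main Results}
With $\zeta_j$ as in Lemma~\ref{lem:envelope}, put $\mathsf m_q=\max\{1,\max_j\E\zeta_j^q\}$. Let $\Lambda=\Delta$ in case (S), and $\Lambda=\max\{D^2,\gamma^{-p}\}$ in case (P).

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:gain} and~\ref{as:convex} hold.
\begin{itemize}
\item[(i)] Let the network be sparse or polynomial, and let $\Lambda\gamma^q<1$. Then, for every $\theta\in(\gamma,1)$ with $\Lambda\theta^q<1$, and with $A$ as in Lemma~\ref{lem:envelope},
\[
\risk\le\frac{2d^2\,\mathsf m_q}{(1-\theta)(1-\Lambda\theta^q)^2}\Big(\frac{Ac}{\theta\beta}\Big)^q.
\]
\item[(ii)] Let $\mathsf m_q\le(\sigma q)^{qd/2}$ for all $q\ge1$. This is automatic, with $\sigma=9$, for Gaussian noises. If the network is sparse or polynomial, then
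\[
\risk\le C\exp\big(-(\beta/c)^{2/d}/C\big),
\]
where $C$ depends only on $\gamma,d,\sigma,\Lambda$. The same bound holds for an analytic network if $X(s)$ has diameter at most $Rs^{1/d}$ for $s\ge\beta$, and $X_i(\sqrt\gamma\beta)$ is at distance at least $\delta>0$ from $\{V_i\ge\beta\}$. In that case $C$ depends only on $\gamma,d,\sigma,\beta,R,\delta$ and the structural constants.
\end{itemize}
\end{theorem}

Whenever these bounds are less than one, the proof shows that they also bound $\varepsilon$ in \eqref{eq:series}, with $\theta=\sqrt\gamma$ in (ii). For bounded CSBCs they therefore control the constants of the CBC in Theorem~\ref{thm:comp}.

We now determine the exact exponent for quadratic certificates. If each $\B_j$ is a positive definite quadratic form about some center and each $\varrho_j$ is linear, a local affine change of coordinates gives $V_j(x_j)=|x_j|^2$. We state the result in these coordinates.

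\begin{theorem}\label{thm:exponent}
Suppose Assumptions~\ref{as:gain} and~\ref{as:convex} hold with $\B_j(x_j)=|x_j|^2$ and $\varrho_j=\Id$, and the network is sparse, polynomial or analytic. Let the noises be Gaussian or, more generally, satisfy
\begin{equation}\label{eq:tail}
\PP\{|\varsigma_j|>t\}\le\exp\big(-(t-\sqrt c)_+^2/(2c)\big),\qquad t\ge0.
\end{equation}
Define
\[
I=\inf_{k\ge1}\frac{(1-\gamma)\big(\sqrt\beta-\gamma^{k/2}\sqrt\eta\big)^2}{2(1-\gamma^k)}\ \ge\ \frac{(1-\gamma)(\beta-\eta)}{2}.
\]
For every $I'<I$ there is $c_0>0$, depending only on $I',\gamma,\eta,\beta$ and the structural constants, such that
\[
\risk\le e^{-I'/c}\qquad\text{whenever }c\le c_0.
\]
The exponent $I$ is optimal: there is a family of scalar Gaussian systems with $N=1$, both sparse and analytic with $\Delta=L=1$, for which $c\log\risk\to-I$ as $c\to0$.
\end{theorem}

\subsection{Necessity of the Hypotheses}
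Let $\lambda=\sqrt\gamma$, and let the noises be real and centered, with a common law of variance $c$. Given sets $\mathcal N_j$ of neighbors, consider
\begin{equation}\label{eq:example}
x_j(k+1)=\Big(\lambda\max_{l\in\mathcal N_j}|x_l(k)|-\sqrt c\Big)_++\varsigma_j(k),
\end{equation}
where an empty maximum is zero. Take $X_{0_j}=\{x_j^2\le\eta\}$ and $X_{u_j}=\{x_j^2\ge\beta\}$. Since $(\lambda t-\sqrt c)_+^2+c\le\max\{\gamma t^2,c\}$ for $t\ge0$, the function $\B_j=x_j^2$ is a CSBC with $\alpha_j=\Id$, $\kappa_j=\rho_j=\gamma\Id$ and $c_j=c$. Assumptions~\ref{as:gain} and~\ref{as:convex} hold with $\varrho_j=\Id$.

\begin{proposition}\label{prop:max}
In \eqref{eq:example}, take $\gamma=1/2$, $\eta=0$, Gaussian noises and $\mathcal N_j=\{1,\dots,N\}$. Then $\PP^0\{x(3)\in X_u\}\to1$ as $N\to\infty$, for all $\beta,c>0$.
\end{proposition}

Thus Lipschitz continuity cannot replace the conditions of Definition~\ref{def:classes}. The scalings $\varrho_j=\Id$ are those used in the case studies of \cite{ALZ}, whose bound for this event would be at most $0.04$ when $\beta=100c$.

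\begin{proposition}\label{prop:moments}
Let $\Delta\ge2$, $q>0$, $\Delta\gamma^q>1$ and $\E|\varsigma_j|^{2q}=\infty$. For every $\beta>\eta$, the supremum of $\risk$ over the networks \eqref{eq:example} with at most $\Delta$ neighbors per subsystem equals one.
\end{proposition}

Fix a centered noise law of variance $c$ and the certificates $x_j^2$. By Proposition~\ref{prop:moments} and Theorem~\ref{thm:main}(i), $\risk\to0$ as $\beta\to\infty$, uniformly over sparse networks for each $\gamma$ and $\Delta$, \emph{if and only if} all moments of this law are finite.

\section{Case Study}\label{sec:case}
For an arbitrary row-stochastic matrix $(\omega_{jl})$ and independent standard Gaussian $Z_j(k)$, consider the soft-maximum network
\[
x_j(k+1)=x_j(k)+\nu_j(k)+\tfrac12\log\sum_{l=1}^N\omega_{jl}e^{x_l(k)}+0.05\,Z_j(k).
\]
Let $X_{0_j}=[-0.5,0.5]$, $X_{u_j}=\{|x_j|\ge1\}$ and $\nu_j=-x_j$. Then
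\[
\E[x_j(k+1)^2\mid x(k)=x]\le\tfrac14\|x\|^2+0.0025\le\max\{\tfrac12\|x\|^2,0.005\},
\]
so $\B_j=x_j^2$ is a CSBC and the cyclic condition holds for every $N$. On the other hand, an additive bound $\sum_la_{jl}x_l^2+c'$ on this expectation forces $a_{jl}\ge1/4$ whenever $\omega_{jl}>0$, as one sees by letting $x_l\to\infty$. If all $\omega_{jl}$ are positive, the matrix $(a_{jl})$ has spectral radius at least $N/4$. The sum-type test thus fails for these certificates once $N\ge4$.

We apply Theorem~\ref{thm:comp} with $\varrho_j(s)=s^2$, so that $V_j=|x_j|$ and $\beta=1$, and with $\theta=0.9$. Since $V/2+|v|\le\max\{0.9V,2.25|v|\}$, the functions $\xi_j(v)=2.25|v|$ form an envelope, and $\tau(s_m)\le\exp(-32\,\theta^{-2m})$. The network is analytic with $\bar n=1$, $L=0$, $r=\pi/2$ and $M=\pi/4$. Lemma~\ref{lem:K}, with $R_l=2s_l$ and $\delta=0.1$, gives
\[
K_m\le20\,\theta^{-m}\prod_{l=1}^m\tfrac\pi2\exp(4\theta^{-l}).
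\]
With these estimates, the first term of \eqref{eq:series} is $40e^{-32}<5.1\times10^{-13}$. The ratio of the term of index $m\ge1$ to its predecessor is at most $3.5\exp(4u-6.08u^2)<0.17$, where $u=\theta^{-m}\ge10/9$. Therefore
\[
\risk<10^{-12}
\]
for every subsystem, every $N$ and every matrix $(\omega_{jl})$. For the same certificates, the formula of \cite{ALZ} gives no less than $0.25$.

\section{Discussion}
For sparse, polynomial and analytic networks with independent additive noises and convex polynomial CSBCs, we obtained size-independent guarantees under the cyclic small-gain condition. They have the optimal moment threshold in the sparse case and the optimal exponent in the Gaussian quadratic case.

The guarantees concern any one subsystem, and hence the product unsafe set. For the event that \emph{some} subsystem is unsafe, the individual bounds must be added, as already happens for uncoupled subsystems. Class (P) is mainly useful on bounded state sets with bounded noises, because a global CSBC inequality leaves little room for polynomial growth. Multiplicative noises and nonconvex certificates are covered by Theorem~\ref{thm:comp} only when an envelope is available. We have not determined whether the moment threshold in class (P) is sharp.

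\begin{thebibliography}{99}
\bibitem{AHS} E. A\"id\'ekon, Y. Hu and Z. Shi, Boundedness of discounted tree sums, arXiv:2409.01048.
\bibitem{ALZ} M. Anand, A. Lavaei and M. Zamani, From small-gain theory to compositional construction of barrier certificates for large-scale stochastic systems, arXiv:2101.06916.
\bibitem{ALZ2} M. Anand, A. Lavaei and M. Zamani, Compositional synthesis of control barrier certificates for networks of stochastic systems against $\omega$-regular specifications, arXiv:2103.02226.
\bibitem{ABK} A. Anshu, S. Ben-David and S. Kundu, On query-to-communication lifting for adversary bounds, arXiv:2012.03415.
\bibitem{Athreya} K. B. Athreya, Discounted branching random walks, \emph{Adv. Appl. Probab.} 17 (1985).
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{CCA} R. K. Cosner, P. Culbertson and A. D. Ames, Bounding stochastic safety: leveraging Freedman's inequality with discrete-time control barrier functions, arXiv:2403.05745.
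\bibitem{DRW} S. Dashkovskiy, B. S. R\"uffer and F. R. Wirth, An ISS small gain theorem for general networks, \emph{Math. Control Signals Systems} 19 (2007).
\bibitem{Duren} P. L. Duren, \emph{Univalent Functions}, Springer, 1983.
\bibitem{FHKL} Y. Filmus, H. Hatami, N. Keller and N. Lifshitz, On the sum of the $L_1$ influences of bounded functions, arXiv:1404.3396.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{KT} R. Kulkarni and A. Tal, On fractional block sensitivity, \emph{Chicago J. Theoret. Comput. Sci.} (2016), Article 8.
\bibitem{Kushner} H. J. Kushner, \emph{Stochastic Stability and Control}, Academic Press, 1967.
\bibitem{LJC} Z. Liu, S. Jafarpour and Y. Chen, Safety verification of nonlinear stochastic systems via probabilistic tube, arXiv:2503.03328.
\bibitem{LZ} S. Lovett and J. Zhang, Fractional certificates for bounded functions, \emph{Proc. ITCS}, 2023.
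\bibitem{NSZ} A. Nejati, S. Soudjani and M. Zamani, Compositional construction of control barrier functions for continuous-time stochastic hybrid systems, \emph{Automatica} 145 (2022).
\bibitem{Nisan} N. Nisan, CREW PRAMs and decision trees, \emph{SIAM J. Comput.} 20 (1991).
\bibitem{NS} N. Nisan and M. Szegedy, On the degree of Boolean functions as real polynomials, \emph{Comput. Complexity} 4 (1994).
\bibitem{PC} \emph{Path-complete supermartingale certificates}, arXiv:2612.19033.
\bibitem{PJP} S. Prajna, A. Jadbabaie and G. J. Pappas, A framework for worst-case and stochastic safety verification using barrier certificates, \emph{IEEE Trans. Automat. Control} 52 (2007).
\bibitem{Rivlin} T. J. Rivlin, \emph{Chebyshev Polynomials}, 2nd ed., Wiley, 1990.
\bibitem{Ruffer} B. S. R\"uffer, Monotone inequalities, dynamical systems, and paths in the positive orthant of Euclidean $n$-space, \emph{Positivity} 14 (2010).
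\bibitem{ST} J. Steinhardt and R. Tedrake, Finite-time regional verification of stochastic non-linear systems, \emph{Int. J. Robotics Research} 31 (2012).
\bibitem{WLJ} J. Wang, T. Liu and Z.-P. Jiang, Input-to-state safety and small-gain theorems for large-scale nonlinear systems, arXiv:2611.13718.
\bibitem{Zaker} M. Zaker et al., Compositional design of safety controllers for large-scale stochastic hybrid systems, arXiv:2409.10018.
\bibitem{Zhang} Z. Zhang, Boundedness of discounted branching random walks via generic chaining, arXiv:2602.18919.
\end{thebibliography}

\section{Appendix}
One observation is used twice. Let $\mu$ be a probability measure, $E\subseteq E'$ and $t\in(0,1]$, with $\mu(E)>0$ and $\mu(E)\ge1-t$. Then $\mu(\cdot\mid E')\ge(1-t)\mu(\cdot\mid E)$. Hence
\begin{equation}\label{eq:mix}
\mu(\cdot\mid E')=(1-t)\,\mu(\cdot\mid E)+t\mu'
\end{equation}
for some probability measure $\mu'$ on $E'$.

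\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Fix $k\ge1$ and $a\in X(s_k)$. This includes every $a\in X_0$, since $\eta<s_1$. For $0\le n<k$, call $\varsigma(k-1-n)$ the noise of \emph{lag} $n$. It produces $x(k-n)$.

For $l\ge0$ and $0\le n\le k$, define a law $\PP_{l,n}$ by conditioning the noise of each lag $n'$ to be $s_{l+n'+1}$-admissible if $n'<n$, and $s_{l+n'}$-admissible if $n'\ge n$. This is possible because $\tau(s_0)<1$, and all noises remain independent. Put
\[
\bar\chi=\min\{1,\chi_+\},\qquad e_{l,n}=\E_{l,n}\,\bar\chi(x_i(k)).
\]
We have $e_{l,k}=e_{l+1,0}$. Under $\PP_{l,0}$, induction in time gives $x(k-n)\in X(s_{l+n})$ for $0\le n\le k$. In particular $e_{0,0}=0$. As $l\to\infty$, the law $\PP_{l,0}$ tends to the true law in total variation, so $\lim_le_{l,0}\ge\PP^a\{V_i(x_i(k))\ge\beta\}$.

We claim that, for $0\le n<k$ and $m=l+n$,
\begin{equation}\label{eq:hybrid}
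e_{l,n+1}-e_{l,n}\le2K_m\tau(s_m).
\end{equation}
The two laws differ only at lag $n$, and they agree if $\tau(s_m)=0$. Suppose $\tau(s_m)>0$, and fix the noises of all other lags. The older ones determine $x=x(k-1-n)\in X(s_{m+1})$. Under either law, $x(k-n)\in X(s_{m+1})$. The remaining $n$ noises are admissible at the levels $s_m,\dots,s_{m-n+1}$, in this order. Thus $\chi(x_i(k))=\Phi(x(k-n))$ with $\Phi$ as in \eqref{eq:Phi}.

Let $\ell=\lfloor1/\tau(s_m)\rfloor$, so that $\tau(s_m)\le1/\ell\le2\tau(s_m)$. Apply \eqref{eq:mix} to $\mu_j$ with $E=\{\xi_j\le s_m\}$, $E'=\{\xi_j\le s_{m+1}\}$ and $t=1/\ell$. For every $j$, draw $v_j$ from $\mu_j(\cdot\mid E)$, draw $v_j'$ from $\mu_j'$, and draw a uniform color in $\{1,\dots,\ell\}$, all independently. Let $v^{(b)}$ be $v$ with $v_j$ replaced by $v_j'$ at the indices of color $b$. Then $v$ has the lag-$n$ law of $\PP_{l,n}$, and each $v^{(b)}$ has that of $\PP_{l,n+1}$. The points $y^b=F_{v^{(b)}}(x)$ differ from $y=F_v(x)$ on disjoint sets of subsystems. With $\bar\Phi=\min\{1,\Phi_+\}$, it follows that
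\[
\sum_{b=1}^\ell\big(\bar\Phi(y^b)-\bar\Phi(y)\big)\le\sum_{b=1}^\ell\big(\Phi(y^b)-\Phi(y)\big)_+\le K_m.
\]
Taking expectations and dividing by $\ell$ proves \eqref{eq:hybrid}.

At most $m+1$ pairs $(l,n)$ have sum $m$. Summing \eqref{eq:hybrid} therefore gives, for every $l\ge0$,
\begin{equation}\label{eq:remainder}
\PP^a\{V_i(x_i(k))\ge\beta\}\le e_{l,0}+2\sum_{m\ge l}(m+1)K_m\tau(s_m).
\end{equation}
The case $l=0$ gives \eqref{eq:series}, since $X_{0_i}$ and $X_{u_i}$ are disjoint.

For the second assertion, write $u_k(x)=\PP^x\{V_i(x_i(k))\ge\beta\}$. We have shown that $u_k\le\varepsilon$ on $X_0$ for all $k$, and that $u_{k_0}\le\varepsilon$ on $X$. Hence $\B\le2k_0\varepsilon$ on $X_0$, while $\B\ge u_0=1$ on $X_u$. By the Markov property,
\[
\E[\B(x(1))\mid x(0)=x]\le2^{-1/k_0}\B(x)+2u_{k_0}(x)\le\Big(1-\frac1{2k_0}\Big)\B(x)+2\varepsilon.
\]
The right-hand side is at most $\hat\kappa\B(x)$ if $\B(x)\ge8k_0\varepsilon$, and at most $8k_0\varepsilon$ otherwise.
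\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Let $a>\max\{B(z),B(z+v)\}$ and $b_0=2^{d-1}a$. Consider a point $y$ with $b:=B(y)\ge b_0$, and put $t=(b/b_0)^{1/d}\ge1$. By convexity, $0\le B\le a$ on the segment from $z$ to $z+v$. Chebyshev's inequality in (F1) then shows that the points $y_\pm=z+\frac{1\pm t}{2}v$ satisfy $B(y_\pm)\le b_0t^d=b$.

Convexity gives $\nabla B(y)\cdot(y_+-y)\le0$. It also gives $0\le B\le b$ on the segment from $y$ to $y_-$, so $\nabla B(y)\cdot(y-y_-)\le d^2b$ by (F1). Adding these inequalities yields $t\,\nabla B(y)\cdot v\le d^2b$. Thus the derivative of $B^{1/d}$ along $v$ is at most $d\,b_0^{1/d}$ wherever $B\ge b_0$. Integrating from $x$ to $x+v$, we obtain
\[
B(x+v)^{1/d}\le\max\{B(x),b_0\}^{1/d}+d\,b_0^{1/d}\le B(x)^{1/d}+2(d+1)a^{1/d}.
\]
Since $2(d+1)\le3d$, it remains to let $a$ decrease to $\max\{B(z),B(z+v)\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
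Since $X$ is a product, $u:=\inf_XV=\max_j\inf_{X_j}V_j$. The left-hand side of \eqref{eq:drift} is at least $\inf_{X_j}\B_j$. Hence $u\le\max\{\gamma u,c\}$, which gives $u\le c<c/\gamma$. So $x^*$ exists, and \eqref{eq:drift} gives $\E\zeta_j\le1$. By Jensen's inequality,
\[
\B_j(g_j(x))\le\varrho_j(\max\{\gamma V(x),c\}),\qquad\B_j(g_j(x^*))\le\varrho_j(c).
\]
Let $s=\max\{\theta V(x),\xi_j(v_j)\}$, so that $s\ge Ac\ge c$. Apply Lemma~\ref{lem:convex} with $z=g_j(x^*)$, and use $\varrho_j(ts)\le t\varrho_j(s)$ for $t\le1$. This gives
\begin{align*}
\Big(\frac{\B_j(g_j(x)+v_j)}{\varrho_j(s)}\Big)^{1/d}
&\le\Big(\frac\gamma\theta\Big)^{1/d}+\Big(\frac cs\Big)^{1/d}+3d\Big(\frac{c\max\{1,\zeta_j(v_j)\}}{s}\Big)^{1/d}\\
&\le(\gamma/\theta)^{1/d}+4dA^{-1/d}=1.
\end{align*}
Hence $V_j(F_j(x,v_j))\le s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:analytic}]
Let $S$ be the maximum on the right-hand side. We may assume $S>0$. Taking principal logarithms coordinatewise, the function
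\[
G(u,u')=g\Big(y+\frac r\pi(\log u-\log u')\Big)
\]
is holomorphic on the product of $2n$ right half-planes. Let $W^b\in\R_{\ge0}^{2n}$ have the entries $e^{\pi(y_\iota^b-y_\iota)_+/r}-1$, followed by the entries $e^{\pi(y_\iota^b-y_\iota)_-/r}-1$. With $\mathbf 1$ the vector of ones, we have $G(\mathbf 1)=g(y)$ and $G(\mathbf 1+W^b)=g(y^b)$.

Every entry of $\sum_bW^b$ is at most $S$, and $\operatorname{Re}\frac{2z}{1-z}>-1$ for $|z|<1$. Therefore
\[
\psi(z_1,\dots,z_\ell)=M+\mathrm i\,G\Big(\mathbf 1+\frac1S\sum_{b=1}^\ell\frac{2z_b}{1-z_b}W^b\Big)
\]
is holomorphic on the unit polydisc. It satisfies $\operatorname{Re}\psi\ge0$ and $\operatorname{Re}\psi(0)=M$. By (F2), its homogeneous part of degree $m\ge1$ has modulus at most $2M$. Multiply the variables by independent uniform $m$-th roots of unity and average this part. Only the pure powers $\sum_b\psi_{bm}z_b^m$ survive. Choosing the phases of the $z_b$ and letting $|z_b|\to1$ shows that $\sum_b|\psi_{bm}|\le2M$.

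Choose $t\in(0,1)$ with $2t/(1-t)=S$, and let $\mathbf e_b$ be the $b$-th unit vector. Then
\[
\sum_b|g(y^b)-g(y)|=\sum_b|\psi(t\mathbf e_b)-\psi(0)|\le2M\sum_{m\ge1}t^m=MS.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:K}]
In case (S), let $\chi$ be the indicator of $\{V_i\ge\beta\}$. The function \eqref{eq:Phi} has values in $[0,1]$ and depends on at most $\Delta^n$ subsystems. At most $\Delta^n$ disjoint changes can affect it.

In case (P), take $\chi=(\B_i-\varrho_i(s_0))/(\varrho_i(s_1)-\varrho_i(s_0))$. The denominator is at least $(1-\theta)\varrho_i(s_1)$. Let $\Psi$ be the function \eqref{eq:Phi} with $\B_i$ in place of $\chi$. It is a polynomial of degree at most $dD^n$, and on $X(s_{m+1})$ it satisfies
\[
0\le\Psi\le\varrho_i(s_{m+1-n})\le\theta^{-p(m-n)}\varrho_i(s_1).
\]
Given disjoint changes $y^b$ of $y$, discard those with $\Psi(y^b)\le\Psi(y)$. Make each remaining change independently with probability $t$. The resulting point lies in the product set $X(s_{m+1})$. The expectation $\phi(t)$ of $\Psi$ at this point is a polynomial of degree at most $dD^n$, because a monomial involves at most that many changes. Moreover, $\phi'(0)=\sum_b(\Psi(y^b)-\Psi(y))_+$. By (F1),
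\[
\bs(\Phi)\le\frac{d^2}{1-\theta}D^{2n}\theta^{-p(m-n)},
\]
which gives the stated bound.

In case (A), take $\chi=\operatorname{dist}(\cdot,X_i(s_0))/\delta$. For points $y,y^1,\dots,y^\ell$, let $S=\max_\iota\sum_b|y_\iota^b-y_\iota|$, where $\iota$ runs over all scalar coordinates. For disjoint changes in $X(s_{m+1})$ we have $S\le R_{m+1}$. If all the points lie in $X(s_l)$, applying the same map $F_v$ to them multiplies $S$ by at most $\Gamma(R_l)$. Indeed, $g_j^0$ contributes at most $\bar nLS$. By Lemma~\ref{lem:analytic} and $e^u-1\le ue^u$, the map $g_j^1$ contributes at most $(\pi M/r)e^{\pi R_l/r}S$. The maps in \eqref{eq:Phi} act on $X(s_{m+1}),\dots,X(s_{m-n+2})$, and $m-n+2\ge2$. Finally, the increments of $\chi$ add up to at most $\bar n/\delta$ times the last value of $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the envelope of Lemma~\ref{lem:envelope}.

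(i) The moment bound gives $\tau(s)\le\mathsf m_q(Ac/s)^q$ for all $s>0$. If $\tau(s_0)=1$, the asserted bound exceeds one. Otherwise, insert this estimate and $K_m\le d^2\Lambda^m/(1-\theta)$ into \eqref{eq:series}, and use $\sum_m(m+1)t^m=(1-t)^{-2}$.

(ii) For Gaussian noises, $\zeta_j$ is a polynomial of degree at most $d$ in a standard Gaussian vector. By H\"older's inequality and (F3),
\[
\|\zeta_j\|_{L^2}\le\|\zeta_j\|_{L^1}^{1/3}\|\zeta_j\|_{L^4}^{2/3}\le3^{d/3}\|\zeta_j\|_{L^2}^{2/3}.
\]
Hence $\|\zeta_j\|_{L^2}\le3^d$, and (F3) gives $\|\zeta_j\|_{L^q}\le(9q)^{d/2}$ for all $q\ge1$.

In general, put $q=(s/(Ac))^{2/d}/(e\sigma)$. If $q\ge1$, the moment bound gives $\tau(s)\le e^{-qd/2}\le e^{-q}$. Thus $\tau(s)\le e^{1-q}$ for all $s$. Take $\theta=\sqrt\gamma$ and $u=(\theta\beta/(Ac))^{2/d}/(e\sigma)$. The assertion is trivial for $u\le1$ if $C$ is large enough. For $u>1$ we have $\tau(s_0)<1$ and
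\[
\tau(s_m)\le\exp(1-u\theta^{-2m/d})\le e^{-u}\exp(2-\theta^{-2m/d}).
\]
In each of the three cases, Lemma~\ref{lem:K} gives $K_m\le\exp(C'\theta^{-m/d})$, where $C'$ depends only on the constants listed in the theorem. The series \eqref{eq:series} is therefore at most a constant times $e^{-u}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Write $\lambda=\sqrt\gamma$. The stated lower bound on $I$ follows, with $t=\lambda^k$, from
\[
(\sqrt\beta-t\sqrt\eta)^2-(1-t^2)(\beta-\eta)=(\sqrt\eta-t\sqrt\beta)^2.
\]
By Lemma~\ref{lem:envelope}, $\E|\varsigma_j|^2\le\E|g_j(x^*)+\varsigma_j|^2\le c$. Hence Gaussian noises satisfy \eqref{eq:tail}, by (F3). With $|x|_*=\max_j|x_j|$, inequality \eqref{eq:drift} also gives
\begin{equation}\label{eq:path}
|F_j(x,v_j)|\le\lambda|x|_*+\sqrt c+|v_j|.
\end{equation}

For $\theta\in(\gamma,1)$, $\epsilon>0$ and $k\ge1$, put
\[
b=\sqrt{\theta\beta}-\epsilon,\qquad G_k=b-\lambda^k\sqrt\eta-\Big(2+\frac3{1-\lambda}\Big)\epsilon,\qquad S_k=\sum_{n<k}\gamma^n.
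\]
Fix $\theta$ close to one and $\epsilon$ small, so that $\inf_kG_k>0$ and $\inf_kG_k^2/(2S_k)>I'$. Below, all constants and all smallness requirements on $c$ depend only on the data listed in the theorem.

\emph{Step 1: reduction to bounded noises.}
Let $\omega=1-\sqrt{\gamma/\theta}$. By \eqref{eq:path}, the functions $\xi_j(v_j)=(\sqrt c+|v_j|)^2/\omega^2$ form an envelope. For small $c$, \eqref{eq:tail} gives $\tau(s_m)\le\exp(-\omega^2s_m/(8c))$ for all $m$. Lemma~\ref{lem:K} gives $K_m\le\exp(C\theta^{-m/2})$ in all three cases. In case (A), take $R_l=2\sqrt{s_l}$ and $\delta=(1-\sqrt\theta)\sqrt{\beta/\bar n}$ for this purpose.

Fix $l$ with $\omega^2s_l\ge16I$. For $a\in X_0$, $k\ge1$ and small $c$, inequality \eqref{eq:remainder} yields
\begin{equation}\label{eq:reduce}
\PP^a\{|x_i(k)|^2\ge\beta\}\le\PP_{l,0}\{|x_i(k)|>\sqrt{\theta\beta}\}+e^{-I/c}.
\end{equation}
We now work under $\PP_{l,0}$. The noises are independent and bounded. They still satisfy \eqref{eq:tail}, since each is conditioned on a centered ball. Also $|x(k-n)|_*\le\sqrt{s_{l+n}}$ for $0\le n\le k$.

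Since $\gamma<\theta$, we can fix $H\ge1$ with $\lambda^H\sqrt{s_{l+H}}\le\epsilon$. Put $\bar k=\min\{k,H\}$ and condition on $x(k-\bar k)$. Whether $\bar k=k$ or $\bar k=H$, we have
\begin{equation}\label{eq:start}
\lambda^{\bar k}|x(k-\bar k)|_*\le\lambda^{\bar k}\sqrt\eta+\epsilon.
\end{equation}

\emph{Step 2: approximation of bounded order.}
Say that a function of the individual noises $\varsigma_j(k-1-n)$, $n<\bar k$, has \emph{order} $J$ if it is a finite sum of bounded functions, each depending on at most $J$ of them. We claim that there is a vector $\tilde x$ with $|\tilde x-x_i(k)|\le\epsilon$ whose components have an order $J\ge1$ independent of $c$, $k$ and $N$. In cases (S) and (P), take $\tilde x=x_i(k)$, with $J=H\Delta^H$ and $J=D^H$, respectively.

In case (A), Lemma~\ref{lem:analytic} with $\ell=1$ and $y^1\to y$ shows that $g=[g_1;\dots;g_N]$ is Lipschitz with constant $L+\pi M/r$. The states of the last $\bar k$ steps lie in $X(s_{l+H})$. Put $R=\sqrt{s_{l+H}}+1$. It suffices to approximate $g$ on the cube $\{\|x\|\le R\}$, to any given accuracy, by a polynomial whose degree depends only on that accuracy, on $R$ and on the structural constants. Indeed, for a fine enough accuracy, the trajectory computed with this polynomial over the last $\bar k$ steps stays in the cube and provides $\tilde x$.

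For $g_j^0$, use Bernstein polynomials in at most $\bar n$ variables. For a component of $g_j^1$, substitute $u_\iota=\tanh(\pi z_\iota/(4r))$, which maps the tube onto the unit polydisc. By (F2), the component equals $\sum_{m\ge0}P_m(u)$, where the $P_m$ are real homogeneous polynomials with $|P_m(u)|\le2M\|u\|^m$ for $m\ge1$. Given $\epsilon'\in(0,1)$, Weierstrass' theorem provides a univariate polynomial $\tilde u$ with
\[
\Big|\frac{4r}{\pi}\operatorname{artanh}\tilde u(t)-t\Big|\le\epsilon'\qquad\text{for }|t|\le R.
\]
In particular $|\tilde u|\le t_1:=\tanh(\pi(R+1)/(4r))<1$ there. With $\tilde u$ applied coordinatewise, the polynomial $\sum_{m\le m_0}P_m(\tilde u(x))$ has error at most
\[
\pi M\epsilon'/r+2Mt_1^{m_0+1}/(1-t_1)
\]
on the cube. Taking $\epsilon'$ small and $m_0$ large proves the claim.

\emph{Step 3: a moment inequality.}
Assume $\sqrt c<\epsilon$, and put $t_m=\exp(-(m\epsilon-\sqrt c)_+^2/(2c))$ from now on. Then $t_0=1$ and $t_m<1$ for $m\ge1$. Let $Q\ge0$ be a function of order $J'\ge1$ of the noises $Y_1,\dots,Y_N$ of one lag. Suppose that $Q\le Q_m$ whenever $\max_j|Y_j|\le m\epsilon$. Then
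\begin{equation}\label{eq:moment}
\E Q\le J'^2\sum_{m\ge0}t_mQ_{m+1}.
\end{equation}
To see this, let $\E_m$ be the expectation conditioned on $\max_j|Y_j|\le m\epsilon$, for $m\ge1$. Apply \eqref{eq:mix} to each $Y_j$, with the balls of radii $m\epsilon$ and $(m+1)\epsilon$ and the weight $t_m$. Keep the measures $\mu_j'$ fixed and replace the weight by a variable $t\in[0,1]$. The expectation of $Q$ becomes a polynomial $\phi(t)$ of degree at most $J'$ with values in $[0,Q_{m+1}]$. By (F1),
\[
\E_{m+1}Q-\E_mQ=\phi(t_m)-\phi(0)\le J'^2t_mQ_{m+1}.
\]
Summing over $m\ge1$ and using $\E_1Q\le Q_1$ proves \eqref{eq:moment}.

\emph{Step 4: the upper bound.}
For an integer $q\ge1$, the function $|\tilde x|^{2q}$ has order $2qJ$. Integrating out a lag preserves order and nonnegativity. Let $r_m=(m-1)_+\epsilon$, so that $t_m\le e^{-r_m^2/(2c)}$ and $\sqrt c+(m+1)\epsilon\le r_m+3\epsilon$. Suppose all noises of lag $n$ have norm at most $(m_n+1)\epsilon$, for each $n<\bar k$. Then \eqref{eq:path} and \eqref{eq:start} give
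\[
|\tilde x|\le b-G_{\bar k}+\sum_{n<\bar k}\lambda^nr_{m_n}.
\]
Put $u=2q/b$, and note that $(t/b)^{2q}\le e^{u(t-b)}$ for $t\ge0$. Applying \eqref{eq:moment} to the lags in turn, we obtain
\[
\E(|\tilde x|/b)^{2q}\le(2qJ)^{2\bar k}e^{-uG_{\bar k}}\prod_{n<\bar k}\sum_{m\ge0}\exp\Big(u\lambda^nr_m-\frac{r_m^2}{2c}\Big).
\]
Completing the square shows that the $n$-th sum is at most
\[
\big(2+\sqrt{2\pi c}/\epsilon\big)e^{cu^2\gamma^n/2}\le5e^{cu^2\gamma^n/2}.
\]
Choose $q=\lceil bG_{\bar k}/(2cS_{\bar k})\rceil$. Then $q=O(1/c)$, and $u$ is within $2/b$ of $G_{\bar k}/(cS_{\bar k})$. Since $|x_i(k)|>\sqrt{\theta\beta}$ implies $|\tilde x|>b$, we conclude that
\[
\PP_{l,0}\{|x_i(k)|>\sqrt{\theta\beta}\}\le Cc^{-2H}\exp\Big(-\frac{G_{\bar k}^2}{2cS_{\bar k}}\Big).
\]
Together with \eqref{eq:reduce} and the choice of $\theta$ and $\epsilon$, this gives $\risk\le e^{-I'/c}$ for small $c$.

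\emph{Step 5: optimality.}
Take \eqref{eq:example} with $N=1$, $\mathcal N_1=\{1\}$, Gaussian noise and $x(0)=\sqrt\eta$. This system is sparse, and it is analytic with $g_1^1=0$. We have $x(k+1)\ge\lambda x(k)-\sqrt c+\varsigma(k)$. Hence $x(k)$ is at least $\lambda^k\sqrt\eta-\sqrt c/(1-\lambda)$ plus a centered Gaussian variable of variance $cS_k$. For every $k\ge1$ it follows that
\[
\liminf_{c\to0}c\log\risk\ge-\frac{(\sqrt\beta-\lambda^k\sqrt\eta)^2}{2S_k}.
\]
The supremum of the right-hand side over $k$ is $-I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
Let $\ell_N=\sqrt{2c\log N}$. For each $k$, both $\max_j\varsigma_j(k)/\ell_N$ and $-\min_j\varsigma_j(k)/\ell_N$ tend to one in probability. All subsystems have the same drift. Successively, in probability,
\[
\frac{\|x(1)\|}{\ell_N}\to1,\qquad\frac{\|x(2)\|}{\ell_N}\to1+\lambda,\qquad\frac{\min_jx_j(3)}{\ell_N}\to\lambda+\lambda^2-1.
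\]
The last limit is positive for $\lambda=1/\sqrt2$, and $\ell_N\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Use a complete $\Delta$-ary tree of depth $H$ with root $i$, and let $\mathcal N_j$ be the set of children of $j$. Select a leaf at which $|\varsigma_j(0)|$ is largest, and follow its path to the root. By \eqref{eq:example},
\[
|x_i(H+1)|\ge\lambda^H\max_{j\text{ leaf}}|\varsigma_j(0)|-\sum_{n<H}\lambda^n\big(\sqrt c+|\varsigma_n'|\big),
\]
where the $\varsigma_n'$ are the noises met along this path at times $1,\dots,H$. The path is independent of all noises at these times. Hence the last sum has expectation at most $2\sqrt c/(1-\lambda)$.

The sequence $\Delta^H\PP\{|\varsigma_j|>H\lambda^{-H}\}$ is unbounded. Otherwise, since $\Delta\gamma^q>1$,
\[
\E|\varsigma_j|^{2q}\le C+C\sum_{H\ge1}\big((H+1)\lambda^{-H-1}\big)^{2q}\Delta^{-H}<\infty.
\]
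Along a subsequence on which it tends to infinity, independence of the $\Delta^H$ leaves gives $\lambda^H\max_{j\text{ leaf}}|\varsigma_j(0)|>H$ with probability tending to one. Along this subsequence, $\PP\{x_i(H+1)^2\ge\beta\}\to1$.
\end{proof}

\end{document}
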